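# Generalized Random Utility Models with Few Agents: Polynomial Bounds for Logit Types with Bounded Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

The identifiability theorem for generalized random utility models with multiple types assumes that agent characteristics fill an interval. We ask how many distinct agents are needed. For logit noise, $S$ types and one agent characteristic, the classical argument gives a number exponential in $S$. We show that if systematic utility differences are bounded by $B$, then any $\tilde O(S^2+SB)$ distinct characteristic values determine all pairwise choice probabilities. If types share their intrinsic utilities and the value zero is observed, any $O(SB\log(S+B))$ values suffice. For fixed $B$ and two alternatives, this is optimal up to the logarithm. No genericity of the agents and no separation of the types is assumed. Under explicit nondegeneracy conditions, the parameters are identified as well. We also treat several characteristics, including discrete ones, and prediction for unobserved agents. All results follow from a Turán–Remez inequality with polynomial exponent for sums of logistic functions with bounded arguments.

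## 1 Introduction

In a generalized random utility model (GRUM), an agent ranks alternatives by utilities that depend on her characteristics, their characteristics and noise. Azari Soufiani, Diao, Lai and Parkes [1] let this dependence vary across latent types. They study whether the number of types, their shares and their preferences can be recovered from rankings.

Their identifiability result concerns a limit in which the observed characteristics are dense in an interval. Real characteristics, such as age or income bracket, take finitely many values that the researcher does not choose. The authors of [1] anticipate that enough distinct agents would do, but give no number.

The question is one of counting zeros. Two models with $S$ types agree at an agent only if a combination of $2S$ affine transforms of one distribution function vanishes there. For normal noise, the number of zeros is linear in $S$, by Rolle's theorem and the bound for sums of Gaussian densities in [2]. For logit noise, the usual choice in demand estimation, clearing denominators produces an exponential sum with up to $4^S$ terms. Descartes' rule then allows $4^S-1$ zeros. We know of no earlier subexponential bound valid for every set of agents, even when utilities are bounded.

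### 1.1 Our Contributions

Throughout, noise is logit and systematic utility differences are bounded by $B$ on a convex set containing the agents. The notation $\tilde O$ hides logarithmic factors.

Our main result, Theorem 1, concerns a sum of $n$ logistic functions with arbitrary coefficients and arguments bounded by $B$ on an interval. Its values at any $\tilde O(n^2+nB)$ points of the interval control it on the whole interval. In particular, unless it vanishes identically, it has only that many zeros there. The same statement applies to any one-hidden-layer logistic or tanh network along a segment on which its preactivations are bounded.

Theorem 2 deduces that polynomially many agents carry the same pairwise information as a continuum. Theorem 3 gives conditions under which this information determines the types. Theorem 4 gives a parametric rate for predicting pairwise choices outside the observed range, without requiring types to be separated.

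We do not remove the bound $B$, and we use rankings only through their pairwise comparisons.

### 1.2 Related work

Follmann and Lambert [3] showed that quadratically many covariate values identify a mixture of binary logistic regressions in which only the intercept is random. We obtain a quadratic count, up to logarithms and for bounded utilities, when slopes are random too. Grün and Leisch [4] study finite designs for mixtures of multinomial logits. Auder, Gassiat and Loum [5] treat binary regression mixtures with continuous covariates. Zhao, Liu and Xia [6] study mixtures of ranking models with features.

Sontag [7] proved that $2r+1$ *generic* experiments distinguish the distinguishable members of an analytic family with $r$ parameters. That theorem says nothing about a prescribed set, such as consecutive integers.

Theorem 1 is modeled on the Turán–Nazarov inequality for exponential sums [8]. Applied after clearing denominators, that inequality has an exponent of order $2^n$. The use of complex poles to prove uniqueness of sigmoid networks is due to Fefferman [9]; see also Sussmann [10]. Passing from a growth bound to zero counts and Remez inequalities is standard [11]. The new step is a growth bound whose exponent stays polynomial when terms nearly coincide or have very different slopes.

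## 2 Model

There are $M$ alternatives, with characteristics $z_m\in\mathbb R^L$. An agent has characteristics $x\in\mathbb R^K$, written as a row vector. She is of type $s$ with probability $\gamma_s>0$, and ranks the alternatives by

$$u_m=\delta^s_m+xW^sz_m+\epsilon_m .$$

The $\epsilon_m$ are independent standard Gumbel variables. Put

$$\ell^s_{mm'}(x)=\delta^s_m-\delta^s_{m'}+xW^s(z_m-z_{m'}),\qquad \sigma(t)=\frac1{1+e^{-t}}.$$

The probability that she ranks $m$ above $m'$ is

$$P_{mm'}(x)=\sum_s\gamma_s\,\sigma\big(\ell^s_{mm'}(x)\big). \tag{1}$$

Fix a compact convex set $Q\subset\mathbb R^K$ and $B\ge1$. Let $\Theta(S,B)$ be the class of models with at most $S$ distinct types and $|\ell^s_{mm'}|\le B$ on $Q$. Let $\Theta^\circ(S,B)$ be the subclass in which $\delta^s=\delta$ for all $s$, as in [1]. Models that differ by relabeling types, or by adding a constant to a vector $\delta^s$, are regarded as equal.

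A *design* is a finite set of agent characteristics in $Q$.

**Definition 1.** A design is **sufficient** for a class if any two models in the class whose probabilities (1) agree on the design have the same probabilities (1) on all of $\mathbb R^K$.

## 3 Zero Bounds and Identifiability

Proofs for this section are in the appendix.

### 3.1 A Turán–Remez Inequality for Logistic Sums

Let $I$ be a compact interval of positive length, and let $n\ge2$. Consider

$$F(x)=c_0+\sum_{s=1}^nc_s\,\sigma(\ell_s(x)), \tag{2}$$

where the $c_s$ are arbitrary real numbers and the $\ell_s$ are real affine functions with $|\ell_s|\le B$ on $I$. Call $F$ **centered** if $|\ell_1(x_0)|=\dots=|\ell_n(x_0)|$ for some $x_0\in I$. For a sufficiently large absolute constant $C_0$, define

$$d(n,B)=\big\lceil C_0\,n(n\log n+B)\log(n+B)\big\rceil,\qquad d^\circ(n,B)=\big\lceil C_0\,nB\log(n+B)\big\rceil .$$

**Theorem 1.** *Let $F$ be as in (2). Take $d=d(n,B)$, or $d=d^\circ(n,B)$ if $F$ is centered. If $x_1<\dots<x_d$ are points of $I$ with consecutive gaps at least $h>0$, then*

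$$\max_I|F|\le\left(\frac{C_1|I|}{(d-1)h}\right)^{d}\max_{j}|F(x_j)|, \tag{3}$$

*where $C_1$ is an absolute constant. In particular, either $F\equiv0$ or $F$ has fewer than $d$ zeros in $I$.*

**Remark 1.** A compact set $E\subset I$ of positive measure contains $d$ points with gaps at least $|E|/(d-1)$. Hence $\max_I|F|\le(C_1|I|/|E|)^d\max_E|F|$.

The idea of the proof is as follows. A function with many zeros must grow quickly in the complex plane. Each term of (2) has its poles in a vertical arithmetic progression, and the steepest terms have the densest progressions. We show that a few of their poles, chosen to avoid the poles of other terms, control the steepest terms everywhere. These terms can therefore be removed at a small *additive* cost in the growth exponent. Repeating this leaves a constant, which does not grow.

### 3.2 Identifiability with Finitely Many Agents

From now on, $d=d(2S,B)$ and $d^\circ=d^\circ(2S,B)$.

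**Theorem 2.** *The following designs are sufficient for $\Theta(S,B)$.*

*(a) Any design containing a product $X_1\times\dots\times X_K$ with every $|X_k|\ge d$.*

*(b) Any design with at least $d$ points on each of $4S(K-1)+1$ concurrent lines, provided every $K$ of their directions are linearly independent.*

*(c) With probability at least $1-\xi$, a sample of $C(K^2S^4+\log(1/\xi))$ independent agents from a product distribution on $Q$ whose marginals have no atom heavier than $1/(2Kd)$. Here $C$ is an absolute constant.*

*In (b), if the lines meet at $0$ and the design contains $0$, then $d^\circ$ points per line are sufficient for $\Theta^\circ(S,B)$.*

When $K=1$, there is just one line, so any $d$ distinct values are sufficient. In (c), one sample works simultaneously for all models in the class.

Some condition is needed to pass from probabilities to parameters. With two alternatives, $\delta=0$, and equally likely types $W$ and $-W$, we have $P_{12}\equiv1/2$ for every $W$. Write $\ell^s_m=\ell^s_{mM}$ and $v_m=z_m-z_M$ for $m<M$.

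**Theorem 3.** *Suppose the vectors $v_m$ span $\mathbb R^L$.*

*(a) Consider a model in $\Theta(S,B)$ with exactly $S$ types and distinct weights. Suppose that, for each $m<M$, the functions $\ell^1_m,\dots,\ell^S_m$ are nonconstant and distinct up to sign. Its ranking distributions on any design sufficient for $\Theta(S,B)$ determine it within that class.*

*(b) Suppose $M\ge S(L-1)+2$ and every $L$ of the $v_m$ are linearly independent. Every model in $\Theta^\circ(S,B)$ with $\delta_m\ne\delta_M$ for all $m<M$ is determined within that class, including its number of types, by its ranking distributions on any design sufficient for the class.*

**Remark 2.** Take $K=L=1$, $M=2$ and $z_1\neq z_2$, the case of equation (6) in [1]. The models in Theorem 3(b) contain an open subset of $\mathbb R^{2S}$, parametrized by $\delta_1-\delta_2$, the ordered slopes and the weights. A sufficient design with $N$ points maps this set continuously and injectively into $\mathbb R^N$. Invariance of domain gives $N\ge2S$. For fixed $B$, Theorem 2 shows that any $O(S\log S)$ points including $0$ suffice.

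## 4 Prediction for Unobserved Agents

Let $Q$ be a box. Take a sub-box whose sides are a fraction $\lambda\in(0,1]$ of those of $Q$, and place in it a grid with $d$ equally spaced levels per characteristic, endpoints included. Observe $R$ independent rankings at each grid point, and put

$$\tau=\sqrt{\frac{\log(M^2d^K/\xi)}{2R}} .$$

Call a model in $\Theta(S,B)$ a *fit* if its probabilities (1) are within $\tau$ of all the observed pairwise frequencies.

**Theorem 4.** *For every true model in $\Theta(S,B)$, with probability at least $1-\xi$ a fit exists, and every fit $\hat P$ satisfies*

$$\max_{m,m'}\ \max_{x\in Q}|\hat P_{mm'}(x)-P_{mm'}(x)|\le2\,(C_1/\lambda)^{Kd}\,\tau .$$

*Proof.* By Hoeffding's inequality and a union bound, the true model is a fit with probability at least $1-\xi$. On that event, $|\hat P_{mm'}-P_{mm'}|\le2\tau$ on the grid. Along each axis-parallel segment of $Q$, this difference has the form (2) with $n=2S$. Apply (3) to one coordinate at a time. ∎

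The constant is large. However, the rate is $R^{-1/2}$ at a fixed design, uniformly as types merge or lose their weight.

## 5 Conclusions

For logit types with bounded utilities, polynomially many agents can replace the continuum assumed in [1]. With shared intrinsic utilities, one characteristic and a baseline agent, nearly linearly many suffice for fixed $B$. We have not determined whether a polynomial bound holds independently of $B$, or whether the quadratic term is needed when intrinsic utilities depend on the type. Our argument also does not cover data that record only the top choice among three or more alternatives.

## Appendix: Proofs

### A.1 On Logistic Sums

Symbols introduced in this subsection are local to it. The letter $C$ denotes absolute constants, and $\mathcal M(g,r)=\max_{|z|=r}|g(z)|$.

**Setup.** Translate so that $0\in I$, with $x_0=0$ in the centered case. Absorb constant terms into $c_0$ and use $\sigma(-t)=1-\sigma(t)$. We may then assume that $\ell_s(z)=w_sz+t_s$ with $w_s>0$, and that there are between $1$ and $n$ terms. Put

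$$\alpha_s=-t_s/w_s,\qquad \beta_s=\pi/w_s,\qquad \rho_s=c_s/w_s,\qquad p_{s,k}=\alpha_s+\mathrm ik\beta_s\quad(k\text{ odd}).$$

Since $|t_s|\le B$ and $w_s|I|\le2B$,

$$|\alpha_s|\le B\beta_s/\pi,\qquad |I|\le B\beta_s. \tag{4}$$

The partial fraction expansion of $\tanh$ gives $F=F(0)+\sum_sg_s$, where

$$g_s(z)=\rho_s\sum_{k\text{ odd}}\left(\frac1{z-p_{s,k}}+\frac1{p_{s,k}}\right). \tag{5}$$

We call the $p_{s,k}$ poles even if their residues cancel.

Let $J=1$ in the centered case. Otherwise let $J$ be the $2n$-th odd prime, so that $J=O(n\log n)$. Set

$$A=20(J+B),\qquad \kappa=\frac1{8nJ^2},\qquad \eta=\frac{\kappa}{120nA},\qquad \Lambda=\log(nA).$$

Then $\log(1/\eta)\le C\Lambda$ and $\Lambda\le C\log(n+B)$.

**Clusters and bands.** Sort the terms by increasing $\beta_s$. Cut the list wherever the ratio of consecutive values exceeds $1+\kappa$, and call the pieces *clusters*. Within a cluster, any two values have ratio at most $(1+\kappa)^n\le1+2n\kappa\le5/4$.

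Let $b_1=\min_s\beta_s$. The first *band* consists of all clusters whose least value is below $2b_1$. Remove these clusters and repeat. Band $\nu$ has $n_\nu$ terms and least value $b_\nu$, and $b_{\nu+1}\ge2b_\nu$.

Let $F_\nu$ be $F(0)$ plus the sum of the $g_s$ in bands $\nu,\nu+1,\dots$. Let $\Pi_\nu(z)$ be the product of the factors $z-p_{s,k}$ over those terms $s$ and all odd $k$ with $|p_{s,k}|\le5Ab_\nu$. Then $\Phi_\nu=F_\nu\Pi_\nu$ is holomorphic on $|z|\le5Ab_\nu$.

Term $s$ contributes at most $10Ab_\nu/\beta_s$ factors. The $b_\nu$ grow geometrically, so $\Delta_\nu=\deg\Pi_\nu$ satisfies

$$\Delta_\nu\le10nA,\qquad \sum_\nu\Delta_\nu\le20nA. \tag{6}$$

When working with band $\nu$, we rescale $z$ so that $b_\nu=1$. This leaves every $t_s$ unchanged. Let $\Omega(r)$ be the set of points of $|z|\le r$ at distance at least $\eta$ from all poles of $F_\nu$, and put $\|g\|_r=\sup_{\Omega(r)}|g|$. We only use $r\le3A$, so only the $\Delta_\nu$ poles with $|p|\le5A$ exclude any points. For any center, the radii of circles that meet an excluded disc form a set of measure at most

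$$2\Delta_\nu\eta\le\kappa/6. \tag{7}$$

**Lemma 1.** *Consider a cluster of $m$ terms in band $\nu$. Let $G$ be the sum of its $g_s$, and let $T$ be $F(0)$ plus the sum of the $g_s$ in this and all later clusters. Then*

$$\|G\|_{3A}\le e^{Cm\Lambda}\|T\|_{A/2}.$$

*Proof.* Let $b$ and $b'$ be the least and greatest $\beta_s$ in the cluster. Then $1\le b\le b'\le5/2$, and $|\alpha_s|\le B$ in the cluster. Write $\|T\|=\|T\|_{A/2}$.

*Step 1: poles that avoid the other terms.* Call a positive odd integer $k$ *clear* if no term in a later cluster has a pole with imaginary part in $(kb-\kappa,\,kb'+\kappa)$.

Suppose a later term $s$ has $l\beta_s$ in that interval, where $l$ is a positive odd integer. Since $\beta_s>(1+\kappa)b'$, we must have $l<k$. In particular, $1$ is clear. Moreover,

$$|l\beta_s-kb|<2n\kappa kb+\kappa,\qquad\text{so}\qquad \left|\frac lk-\frac b{\beta_s}\right|<3n\kappa .$$

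If this happened for two distinct primes $k,k'\le J$, the corresponding fractions would differ by less than $6n\kappa<J^{-2}$. But they are in lowest terms with different denominators, so they differ by at least $J^{-2}$. Each later term therefore spoils at most one prime. In the noncentered case, at least $m$ odd primes up to $J$ are clear.

*Step 2: moments at a clear index.* For a clear $k\le J$, consider the rectangle

$$|\operatorname{Re}z|\le B+1,\qquad kb-\kappa/2\le\operatorname{Im}z\le kb'+\kappa/2 .$$

It lies in $|z|\le A/4$ and has perimeter at most $A$. Since $k(b'-b)\le1/2$, the poles of $T$ inside it are exactly the $p_{s,k}$ of the cluster. Its boundary is at distance at least $\kappa/2$ from every pole of $T$.

By (7), each boundary point is the center of a circle of radius less than $\kappa/4$ contained in $\Omega(A/2)$. The maximum principle gives $|T|\le\|T\|$ on the boundary. Integrating $z^jT(z)$ around it yields

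$$\Big|\sum_s\rho_sp_{s,k}^j\Big|\le A^{j+1}\|T\|. \tag{8}$$

Here and below, sums over $s$ run over the cluster.

*Step 3: moments at every index.* Put

$$u_{s,k}=\frac{p_{s,k}}k=\frac{\alpha_s}k+\mathrm i\beta_s,\qquad \mu_j(k)=\sum_s\rho_su_{s,k}^j .$$

We claim that

$$|\mu_j(k)|\le e^{Cm\Lambda}\|T\|\qquad(0\le j<m,\ k\text{ odd}). \tag{9}$$

In the noncentered case, $\mu_j(k)$ is a polynomial of degree less than $m$ in $1/k$. By (8), it is bounded by $A^m\|T\|$ at the reciprocals of $m$ clear primes. These points are at least $J^{-2}$ apart. Lagrange interpolation bounds it on $[-1,1]$ by $m(2J^2)^{m-1}A^m\|T\|$, which proves (9).

In the centered case, $\alpha_s=\pm a\beta_s$ for a single $a\ge0$. Let $y_\pm$ be the real sums of $\rho_s\beta_s^j$ over the terms of each sign. Then

$$\mu_j(k)=y_+(\mathrm i+a/k)^j+y_-(\mathrm i-a/k)^j .$$

If $a>1/(2n)$, split the rectangle for $k=1$ along the imaginary axis. Step 2 applies to each half and gives $|y_\pm(\mathrm i\pm a)^j|\le A^{j+1}\|T\|$. Since $|\mathrm i\pm a/k|\le|\mathrm i\pm a|$, (9) follows.

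If $a\le1/(2n)$, put $\theta_k=\arctan(a/k)$. We have

$$|\mu_j(k)|^2=(1+a^2/k^2)^j\big[(y_++y_-)^2\cos^2j\theta_k+(y_+-y_-)^2\sin^2j\theta_k\big].$$

Since $|j\theta_k|\le j\theta_1\le1/2$, this is at most $4|\mu_j(1)|^2$. Now (8) with $k=1$ gives (9).

*Step 4: summing over the poles.* Define

$$V_k(\zeta)=\sum_s\frac{\rho_s}{\zeta-u_{s,k}},\qquad q_k(\zeta)=\prod_s(\zeta-u_{s,k}).$$

Note that $1\le|u_{s,k}|\le A$. For $|\zeta|\le3A$, the quotient $(q_k(\zeta)-q_k(u))/(\zeta-u)$ is a polynomial in $u$ of degree less than $m$, with coefficients bounded by $e^{Cm\Lambda}$. Evaluate it at $u=u_{s,k}$, multiply by $\rho_s$ and sum. By (9),

$$|q_k(\zeta)V_k(\zeta)|\le e^{Cm\Lambda}\|T\|. \tag{10}$$

By (5),

$$G(z)=\sum_{k\text{ odd}}\frac{V_k(z/k)-V_k(0)}k .$$

Fix $z\in\Omega(3A)$. For $|k|\le12A$, we have $|q_k(z/k)|\ge(\eta/(12A))^m$ and $|q_k(0)|\ge1$. By (10), these indices contribute at most $e^{Cm\Lambda}\|T\|$ in total.

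For $|k|>12A$, we have $|z/k|\le1/4$, and $|q_k|\ge2^{-m}$ on $|\zeta|\le1/2$. The Schwarz lemma and (10) bound the $k$-th summand by $12Ak^{-2}\,2^me^{Cm\Lambda}\|T\|$. Summing over $k$ completes the proof. ∎

Apply Lemma 1 to the clusters of band $\nu$ in order. Removing a cluster of size $m$ multiplies $\|T\|_{A/2}$ by at most $2e^{Cm\Lambda}$. The sizes add up to $n_\nu$, so

$$\|F_\nu-F_{\nu+1}\|_{3A}\le e^{Cn_\nu\Lambda}\|F_\nu\|_{A/2}. \tag{11}$$

After the last band, $F_{\nu+1}$ is the constant $F(0)$, with $\Pi_{\nu+1}=1$ and $\Delta_{\nu+1}=0$.

**Lemma 2.** *There is $D\le CnA\Lambda$ such that*

$$\mathcal M(\Phi_1,2r)\le e^D\mathcal M(\Phi_1,r)\qquad(0<r\le Ab_1).$$

*Proof.* We prove by backward induction that $\mathcal M(\Phi_\nu,2r)\le e^{D_\nu}\mathcal M(\Phi_\nu,r)$ for $r\le Ab_\nu$, where

$$D_\nu=D_{\nu+1}+C\Lambda(n_\nu+\Delta_\nu+\Delta_{\nu+1}). \tag{12}$$

For the final constant function, the inequality holds at every radius with exponent $0$.

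Normalize $b_\nu=1$. On $\Omega(3A)$, a factor $|z-p|$ with $|p|\le5A$ lies between $\eta$ and $8A$. A factor with $|p|>5A$ varies by a ratio of at most $4$. Thus $|\Pi_\nu|$ and $|\Pi_{\nu+1}|$ vary on this set by ratios of at most $e^{C\Lambda\Delta_\nu}$ and $e^{C\Lambda\Delta_{\nu+1}}$, respectively.

By (7), we can choose $r\in[A,A+1]$ so that the circles of radii $r$ and $2r$ about $0$ both lie in $\Omega(3A)$. Since $r\le2A\le Ab_{\nu+1}$, the induction hypothesis gives

$$\mathcal M(F_{\nu+1},2r)\le e^{D_{\nu+1}+C\Lambda\Delta_{\nu+1}}\mathcal M(F_{\nu+1},r). \tag{13}$$

The maximum principle for $\Phi_\nu$ gives $\|F_\nu\|_{A/2}\le e^{C\Lambda\Delta_\nu}\mathcal M(F_\nu,r)$. By (11), on both circles,

$$|F_\nu-F_{\nu+1}|\le e^{C\Lambda(n_\nu+\Delta_\nu)}\mathcal M(F_\nu,r).$$

Use this on both sides of (13), and then multiply by $\Pi_\nu$. We obtain $\mathcal M(\Phi_\nu,2r)\le e^{D_\nu}\mathcal M(\Phi_\nu,r)$, with $D_\nu$ as in (12).

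Unless $\Phi_\nu\equiv0$, Hadamard's three-circles theorem shows that $\mathcal M(\Phi_\nu,2r)/\mathcal M(\Phi_\nu,r)$ is nondecreasing in $r$. The inequality therefore holds at all smaller radii, which completes the induction. Summing (12) and using (6) gives $D_1\le CnA\Lambda$. ∎

*Proof of Theorem 1.* Normalize $b_1=1$, and put $r=|I|$ and $\Phi=\Phi_1$. By (4), $I\subset[-r,r]$ and $r\le B\le A/20$. Four applications of Lemma 2 give $\mathcal M(\Phi,16r)\le e^{4D}\mathcal M(\Phi,r)$.

In both cases of the theorem, a sufficiently large $C_0$ ensures that

$$d\ge2D+1,\qquad d\ge\Delta_1\log(6A).$$

Let $\mathcal L$ be the polynomial of degree less than $d$ that interpolates $\Phi$ at $x_1,\dots,x_d$. Apply Hermite's remainder formula on the circle of radius $16r$. For $|z|\le r$, it gives

$$|\Phi(z)-\mathcal L(z)|\le\frac{16}{15}\Big(\frac2{15}\Big)^de^{4D}\mathcal M(\Phi,r)\le\frac12\mathcal M(\Phi,r),$$

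since $15/2>e^2$. Lagrange's formula now yields

$$\mathcal M(\Phi,r)\le2\sum_{j=1}^d\frac{(2r/h)^{d-1}\,|\Phi(x_j)|}{(j-1)!\,(d-j)!}\le2\left(\frac{4er}{(d-1)h}\right)^{d-1}\max_j|\Phi(x_j)| .$$

On $I$, every factor of $\Pi_1$ has modulus between $1$ and $6A$. Replacing $\Phi$ by $F$ therefore costs at most $(6A)^{\Delta_1}\le e^d$. Since $(d-1)h\le r$, this proves (3). If $F$ has $d$ zeros in $I$, then (3) makes it vanish on $I$, and hence everywhere by analyticity. ∎

### A.2 On Identifiability

The next lemma is the classical uniqueness property of sigmoid sums [9, 10], in the form that we need.

**Lemma 3.** *Let $F=c_0+\sum_{s=1}^nc_s\sigma(\ell_s)$ on $\mathbb R^K$, where $c_1\ne0$ and the $\ell_s$ are nonconstant affine functions, distinct up to sign. Fix $x^0$. Then $F$ is nonconstant on $x^0+\mathbb Rv$ for every $v$ outside a union of at most $2n-1$ hyperplanes through the origin.*

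*Proof.* Exclude the hyperplanes orthogonal to the nonzero vectors among $\nabla\ell_1$ and $\nabla\ell_1\pm\nabla\ell_s$, for $s>1$. On any remaining line, $\ell_1$ is nonconstant and differs from every $\pm\ell_s$ with $s>1$.

On that line, absorb constants, make all slopes positive, merge equal terms and discard zero coefficients. The first term survives. Take a surviving term $\sigma(wz+t)$ of greatest slope. Its pole $(-t+\mathrm i\pi)/w$ is not a pole of any other term, so the sum is nonconstant. ∎

*Proof of Theorem 2.* Let $F$ be the difference of $P_{mm'}$ between two models in $\Theta(S,B)$. On every segment in $Q$, it has the form (2) with $n=2S$. We must show that if $F$ vanishes on the design, then $F\equiv0$.

(a) The box spanned by the product lies in $Q$. Apply Theorem 1 to one coordinate at a time. Then $F$ vanishes on the box, and hence everywhere by analyticity.

(b) By Theorem 1, $F$ vanishes on each of the lines. Absorb constants and merge terms that agree up to sign. If a nonzero term remains, Lemma 3 places all the directions in at most $4S-1$ hyperplanes. Each hyperplane contains at most $K-1$ directions, which is a contradiction. Thus $F$ is constant, and so it is zero.

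For the last assertion of the theorem, note that $P_{mm'}(0)=\sigma(\delta_m-\delta_{m'})$ in $\Theta^\circ(S,B)$. Agreement at $0$ forces all the affine arguments in $F$ to have the same value there. The restriction of $F$ to each line is therefore centered, and $d^\circ$ points suffice.

(c) We follow the Schwartz–Zippel argument. The box spanned by the support lies in $Q$. Suppose $F\not\equiv0$, and choose $y$ in the last side of the box with $F(\cdot,y)\not\equiv0$. Whenever $F(x',y)\neq0$, the function $F(x',\cdot)$ has fewer than $d$ zeros in that side. Induction on the number of coordinates gives

$$\Pr[F(x)=0]\le K\cdot\frac{d}{2Kd}=\frac12 .$$

Hence one of the sets $\{F>0\}$ and $\{-F>0\}$ has probability at least $1/4$.

A logistic network with $w$ parameters and $k$ computation units has VC dimension $O(w^2k^2)$ [12]. The sets above thus belong to a class of VC dimension $v=O(K^2S^4)$. By the $\varepsilon$-net theorem [13], with probability at least $1-\xi$, a sample of size $C(v+\log(1/\xi))$ meets every member of that class having probability at least $1/4$. On this event, no nonzero $F$ vanishes on the sample. ∎

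*Proof of Theorem 3.* Consider a second model in the relevant class with the same ranking distributions on the design. By sufficiency, the two models have the same probabilities (1) everywhere. Let $\omega_m$ and $\omega'_m$ be the distributions of the affine function $\ell^s_m$ in the two models, when $s$ is drawn according to the type weights. Lemma 3 and $\sigma(-t)=1-\sigma(t)$ give

$$\omega_m(\ell)-\omega_m(-\ell)=\omega'_m(\ell)-\omega'_m(-\ell)\qquad\text{for every nonconstant }\ell. \tag{14}$$

(a) The hypotheses and (14) imply $\omega'_m(\ell^s_m)\ge\gamma_s$ for every $s$. These weights sum to one, so $\omega'_m=\omega_m$. The second model thus has exactly $S$ types, one for each atom.

Because the weights are distinct, its type of weight $\gamma_s$ has the function $\ell^s_m$ for every $m$. These functions determine $\delta^s$ up to a shift, and they determine all the vectors $W^sv_m$. The latter determine $W^s$, since the $v_m$ span $\mathbb R^L$.

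(b) Evaluating (1) at $0$ shows that both models have the same intercept $\delta_m-\delta_M$, which is nonzero. If $\ell$ has this intercept, then $-\ell$ has no mass in either model. By (14), the two distributions agree on nonconstant functions, and the one possible constant function takes the remaining mass. Thus the distribution of $W^sv_m$ is the same in both models, for every $m$.

We finish with the classical Rényi–Heppes projection argument. Fix any matrix $W$. Each true type with $W^s\ne W$ satisfies $W^sv_m=Wv_m$ for at most $L-1$ indices $m$. Since $M-1>S(L-1)$, some index $m$ has no such coincidence.

For that index, the true mass of $W$ equals the mass of $Wv_m$ in the common projected distribution. This is at least the mass of $W$ in the second model. The inequality holds for every $W$, and both distributions have total mass one, so they are equal. ∎
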